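# Precise Computational Thresholds for Multiclass Classification with Non-Gaussian Bi-Level Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sahai (2023) determined when minimum-norm interpolation generalizes in the Gaussian bi-level model with $n$ training points, $s=n^r$ favored features and $k=n^t$ classes. One of their conditions is $t<1-r$. They asked what happens for non-Gaussian features, and whether the model has a statistical-computational gap. We show that the first question leads to such a gap.

Suppose the label-defining features first differ from a Gaussian in their $m$th moment. Interpolation still fails when $t>1-r$, but a polynomial-time learner succeeds up to
$$t=\frac{m-1}{m-2}\,(1-r).$$
We prove a matching lower bound: past this threshold, every polynomial score of degree up to $n^{\Omega(1)}$ is asymptotically uncorrelated with the test label. Exhaustive search succeeds for every number of classes the model allows. We also construct subgaussian features for which, assuming the hardness of learning with errors, no polynomial-time learner passes $t=1-r$, although exhaustive search does. The main tool is a cumulant bound for low-degree estimation that applies to noiseless labels.

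## 1 Introduction

This paper continues the study of many-class learning in the bi-level model of Subramanian et al. (2022). In that model an $s$-dimensional subspace of the features has inflated variance, and the label records which of $k$ orthogonal directions in this subspace has the largest coordinate.

Wu and Sahai (2023) found the exact region in which minimum-norm interpolation (MNI) generalizes. They also observed that averaging the examples of each class does better when the unfavored features are the bottleneck. Both methods, however, need $n\gg sk$. This looks like a parameter count, since there are $k$ unknown directions with $s$ coordinates each.

Their discussion suggests moving beyond Gaussian features and, separately, looking for a statistical-computational gap. A special property of their model links the two suggestions: the directions that define the labels are independent components of the features. If these components are not Gaussian, all $n$ points carry information about each direction, while only about $n/k$ points carry its label. We ask how much of the extra information an efficient learner can use.

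### Our contributions

Let $m\ge3$ be the first moment at which the label-defining features differ from a Gaussian. We establish three different thresholds.

| Learner | Range of $t$ | Samples, up to $n^{o(1)}$ |
|---|---|---|
| MNI or class averaging | fails above $1-r$ | at least $sk$ |
| Polynomial time, with a matching low-degree lower bound | up to $\frac{m-1}{m-2}(1-r)$ | $s\,k^{(m-2)/(m-1)}$ |
| Exhaustive search | all $t<r$ | at most $s$ |

The middle row is $s\sqrt k$ for skewed features, and $sk^{2/3}$ for Laplace or logistic features. The algorithms work at all feature weights for which Wu and Sahai's theorem guarantees successful binary classification.

Our second result is a lower bound against all polynomial-time learners. We give subgaussian features for which $t=1-r$ is exactly the polynomial-time threshold, assuming polynomial hardness of learning with errors (LWE), while the problem remains statistically solvable beyond it.

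### 1.1 Related work

Wu and Sahai (2024) sharpened the failure probability of MNI in the Gaussian model to $1-\Theta(1/k)$. Ranade and Sahai (2026) give another stylized model in which non-interpolating predictors need fewer samples. Cornacchia et al. (2023) found a first-order transition for a fixed number of classes with Rademacher teacher weights. These works do not give computational lower bounds for a growing number of classes.

Without labels, Auddy and Yuan (2023) showed that kurtosis-based independent component analysis in dimension $s$ needs about $s$ samples statistically and about $s^2$ for low-degree algorithms. Related barriers of order $s^{m/2}$ are known for non-Gaussian component analysis and single-index models (Diakonikolas et al., 2017; Damian et al., 2024). Our threshold is polynomially smaller than both $s^{m/2}$ and $sk$, so the features and labels must be used together. Our efficient learner runs the FastICA iteration (Hyvärinen, 1999) from the class averages. The use of side information to start a power iteration appears in Richard and Montanari (2014). Our exhaustive search follows the net argument of Auddy and Yuan.

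Low-degree estimation bounds based on cumulants are due to Schramm and Wein (2022), who treat additive Gaussian and binary observations. Later work includes Kunisky et al. (2024), Sohn and Wein (2025), Even et al. (2025), and Fu and Sohn (2026). In our problem, conditioning on a label truncates the features along a hidden direction, so the observations are not a signal plus independent noise.

The LWE example uses a variant of the Gaussian pancakes of Bruna et al. (2021), the passage from uniform to Gaussian samples in Gupte et al. (2022), and the lossy-matrix idea of Goldwasser et al. (2010).

## 2 Problem setup

**Definition 1 (Bi-level ensemble).** Fix $p>1$, $0<t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Put
$$d=\lfloor n^p\rfloor,\quad s=\lfloor n^r\rfloor,\quad k=c_k\lfloor n^t\rfloor,\quad \lambda_F=\frac{n^{-q}d}{s},\quad \lambda_U=\frac{(1-n^{-q})d}{d-s}.$$
Let $\Lambda$ be diagonal, with $s$ entries $\lambda_F$ followed by $d-s$ entries $\lambda_U$. Write
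$$\tau=p+1-2(q+r),\qquad\text{so that}\qquad n\lambda_F^2/d=\Theta(n^\tau).$$

**Assumption 1 (Features and labels).** An example is
$$x=U\Lambda^{1/2}z,\qquad \ell=\arg\max_{j\le k}z[j].$$
The coordinates of $z\in\mathbb R^d$ are independent. The first $k$ have law $\nu$, and the others are standard Gaussian. The orthogonal matrix $U$ is common to all examples and unknown to the learner.

The learner knows $\nu$ and the parameters. It sees $n$ examples $(x_i,\ell_i)$ and a test point $x_0$, and predicts $\ell_0$. We write $\mathcal E_{\rm err}$ for the event that it is wrong. Our upper bounds hold for every $U$, and our lower bounds take $U$ to be Haar distributed. For Gaussian $\nu$, this is the model of Wu and Sahai (2023), in the unknown-eigenbasis form described in their last appendix.

**Definition 2 (Regular laws).** A law $\nu$ with mean $0$ and variance $1$ is *regular* if it has a positive density $\varrho$ such that, for a constant $K$,

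- **(R1)** $\varrho(x)\le Ke^{-|x|/K}$;
- **(R2)** $K^{-1}\le\varrho(x')/\varrho(x)\le K$ whenever $|x'-x|\le1/(1+|x|)$.

Its *order* is the least $m\ge3$ for which its cumulant $\kappa_m$ is nonzero.

Standardized Laplace, logistic and skew-normal laws are regular, as are standardized finite Gaussian mixtures. By (R1), a regular law is determined by its moments, so it has finite order unless it is Gaussian. Every order $m$ occurs: add to the Gaussian density a small multiple of the $m$th Legendre polynomial, restricted to $[-1,1]$.

**Definition 3 (Low-degree scores).** A *score of degree $D$* is a polynomial $f$ of total degree at most $D$ in the coordinates of $x_0,\dots,x_n$. Its coefficients may be arbitrary functions of the training labels. We write $\|f\|_{L^2}=(\mathbb Ef^2)^{1/2}$.

## 3 Main results

We first recall the Gaussian result.

**Theorem 3.1 (Wu and Sahai, 2023).** For Gaussian $\nu$, MNI has $\Pr[\mathcal E_{\rm err}]\to0$ if $t<\min\{1-r,\,p-1,\,\tau\}$, and $\Pr[\mathcal E_{\rm err}]\to1$ if $t$ exceeds this minimum.

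Our main theorem shows how far the condition $t<1-r$ can be relaxed for other features.

**Theorem 3.2 (Thresholds for non-Gaussian features).** Let $\nu$ be regular of order $m$, and put $t_m=\frac{m-1}{m-2}(1-r)$.

**(a)** If $\tau>0$ and $t<t_m$, a polynomial-time learner outputs a linear classifier with $\Pr[\mathcal E_{\rm err}]\to0$.

**(b)** If $t>t_m$, there is $c>0$ such that, for all large $n$, every score $f$ of degree at most $n^c$ and every class $j$ satisfy
$$\big|\mathbb E[f\,z_0[j]]\big|\le n^{-c}\|f\|_{L^2},\qquad \big|\mathbb E[f\,\mathbf 1\{\ell_0=j\}]\big|\le n^{-c}k^{-1/2}\|f\|_{L^2}.$$

**(c)** If $\tau>0$, a learner running in time $e^{\tilde O(s)}$ outputs a linear classifier with $\Pr[\mathcal E_{\rm err}]\to0$, for every $t<r$.

The gap $t_m<t<r$ is nonempty when $r>\frac{m-1}{2m-3}$. For example, take $(p,q,r)=(3,0.5,0.8)$. The Gaussian threshold for MNI is $t=0.2$. The threshold $t_m$ is $0.3$ for Laplace features and $0.4$ for skewed features. Exhaustive search works up to $0.8$.

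For linear scores, the first bound in (b) is a mean-square version of the statement that survival is polynomially smaller than contamination. The second bound implies, by completing the square, that any $k$ such scores have
$$\mathbb E\sum_{j\le k}\big(f_j-\mathbf 1\{\ell_0=j\}\big)^2\ge1-n^{-2c}.$$
The all-zero scores have loss $1$. The one-hot predictions of the learner in (c) have loss $o(1)$.

The two methods considered by Wu and Sahai do not achieve this improvement.

**Proposition 3.3 (MNI and averaging).** If $\nu$ is regular and $t>1-r$, both MNI and class averaging have $\Pr[\mathcal E_{\rm err}]\to1$.

Our second lower bound uses the standard decisional LWE assumption with polynomial modulus (Regev, 2009).

**Assumption 2 (LWE).** Fix any constant $A\ge2$. Let $Q$ be the least prime above $d_0^A$, and let $M$ be polynomially bounded in $d_0$. Draw $\mathbf C\in\mathbb Z_Q^{d_0\times M}$ and $b\in\mathbb Z_Q^{d_0}$ uniformly, and draw $e\sim N(0,(d_0/Q)^2I_M)$. Given $\mathbf C$, circuits of size $\mathrm{poly}(d_0)$ have advantage $d_0^{-\omega(1)}$ in distinguishing $\mathbf C^\top b/Q+e \bmod 1$ from a uniform point of $[0,1)^M$.

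As usual, real numbers are represented with polynomially many bits, and we suppress the rounding.

**Theorem 3.4 (Features for which $1-r$ is the computational threshold).** There are laws $\nu_n$, regular and subgaussian with absolute constants, such that the following hold.

**(a)** If $\tau>0$ and $t<1-r$, a polynomial-time learner has $\Pr[\mathcal E_{\rm err}]\to0$.

**(b)** If $t>1-r$ and Assumption 2 holds, every polynomial-time learner has $\Pr[\mathcal E_{\rm err}]\ge1-n^{-\Omega(1)}$.

**(c)** If $\tau>r$, a learner running in time $e^{\tilde O(s)}$ has $\Pr[\mathcal E_{\rm err}]\to0$, for every $t<r$.

## 4 Technical overview

This section explains the arguments. The appendices contain the proofs.

### 4.1 Amplifying the survival

When $\tau>0$, projecting onto the top $s$ empirical principal components reduces the problem to dimension $s$. This holds even when those components are nearly orthogonal to the favored subspace.

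Let $\alpha=n/s$. Ignoring logarithms, the projected average of class $j$ gives a score whose correlation with $z[j]$ is $\rho_0=\min\{1,\sqrt{\alpha/k}\}$. Now average fresh points from all classes, weighting each by the Hermite polynomial $\mathrm{He}_{m-1}$ of its current score. If the current correlation is $\rho$, the result has signal $\rho^{m-1}$ and noise $\alpha^{-1/2}$. The correlation therefore grows if
$$\rho_0^{m-2}\sqrt\alpha\gg1,\qquad\text{that is, if}\qquad k\ll\alpha^{(m-1)/(m-2)}.$$

### 4.2 A cumulant bound for noiseless labels

The following bound replaces the additive Gaussian noise of Schramm and Wein by an inequality for polynomials. That inequality is preserved by mixtures, and it holds for truncated regular laws.

**Theorem 4.1 (Cumulant bound).** Let $X$ be a random vector with a finite moment generating function near $0$, and let $g\in L^2$. Suppose that
$$\mathbb E\|\nabla f(X)\|^2\le M^2\,\mathbb Ef(X)^2\tag{1}$$
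for every polynomial $f$ of degree at most $D$. Let $R_L$ be tensors, not necessarily symmetric, such that
$$\frac{\mathbb E[g\,e^{\langle\theta,X\rangle}]}{\mathbb E\,e^{\langle\theta,X\rangle}}=\sum_{L\ge0}\langle R_L,\theta^{\otimes L}\rangle$$
as power series in $\theta$. Then every such $f$ satisfies
$$|\mathbb E[g\,f(X)]|\le\|f(X)\|_{L^2}\sum_{L\le D}M^L\|R_L\|_F.$$

### 4.3 Completing the proof sketch

We reveal all label-defining directions but one. The tensors $R_L$ then become sums over multigraphs with one root, which represents the test point. Each other vertex represents a data point.

A vertex of degree at least $m$ can use the non-Gaussian cumulants of any point, and has weight $n$. A vertex of smaller degree must use the effect of the label, and has weight only $n/k$. Each edge has weight about $1/s$. The critical graphs are trees whose internal vertices have degree $m$. Such a tree has about $m-2$ leaves per internal vertex, so its weight is about $\alpha^{(m-1)/(m-2)}/k$ per leaf. These are the trees computed by the iteration above. Appendix C shows that no other graph improves on this threshold.

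For Theorem 3.4, LWE lets us replace the features by indistinguishable ones that reveal only $\tilde O(\sqrt s)$ bits about one hidden direction. The labels reveal another $\tilde O(n/k)$ bits. When $t>1-r$, the total is far smaller than $s$.

## 5 Discussion

For non-Gaussian label-defining features of order $m$, the sample size $sk$ can be reduced efficiently by a factor $k^{1/(m-1)}$, and low-degree scores can do no better. The remaining dependence on $k$ is not needed statistically. As $m\to\infty$ the threshold returns to $1-r$, which is the value attained by the example in Theorem 3.4.

The two lower bounds have different scopes. Theorem 3.2(b) is unconditional, but it concerns mean-square correlation of polynomial scores. It does not bound the misclassification rate of every polynomial-time learner. Its proof allows the scores to depend on the favored subspace. After the projection step, our own scores are polynomials of constant degree, up to one normalizing factor per class. Theorem 3.4 does cover all polynomial-time learners, but its feature law depends on $n$. Proving hardness at $t_m$ from a standard assumption remains open.

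We have kept the features that do not define labels Gaussian. Regularity also excludes bounded features. For those, the gap between the two largest coordinates can be polynomially small, and the exponents may change.

## A Preliminaries and notation

The positive constants $c,C$ may depend on the fixed parameters and on $K,m,\kappa_m$, and may change between lines. We take $n$ large. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$, and *w.o.p.* means with probability $1-n^{-\omega(1)}$. Unmarked norms are Euclidean or spectral.

Chebyshev's inequality gives a point of $[-2,2]$ where $\varrho\ge3/16$. Applying (R2) repeatedly from that point gives
$$\varrho(x)\ge e^{-C(1+|x|)^2}.\tag{2}$$

By (R1), $\langle v,z\rangle$ has subexponential norm $O(\|v\|)$ for each fixed $v$. Hence it is at most $\|v\|\log^2n$ in absolute value w.o.p. We apply the scalar and matrix Bernstein inequalities (Vershynin, 2018, Theorems 2.8.4 and 5.4.1) after truncating linear forms at this level. The truncation changes the relevant means by $n^{-\omega(1)}$.

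Let $Z=[Z_F,Z_U]$ have $N=\Theta(n)$ independent copies of $z$ as its rows, split into favored and unfavored columns. Matrix Bernstein and the standard bound on Gaussian singular values give, w.o.p.,
$$\|Z_F^\top Z_F/N-I\|=\tilde O(\sqrt{s/n}),\qquad \|Z_UZ_U^\top-(d-s)I\|=O(\sqrt{nd}).\tag{3}$$

**Lemma A.1 (Accurate directions suffice).** If $\|a_j-e_j\|\le n^{-c}$ for all $j\le k$, the classifier $\arg\max_j\langle a_j,z\rangle$ has error $o(1)$ on a fresh example.

*Proof.* W.o.p. each score is within $n^{-c}\log^2n$ of $z[j]$. Condition on the second largest value $x$ among $z[1],\dots,z[k]$. The largest then has law $\nu$ conditioned on $(x,\infty)$. By (R2), it lies within $\delta$ of $x$ with probability at most $K^2\delta(1+|x|)$. Take $\delta=2n^{-c}\log^2n$, and note that $|x|\le\log^2n$ w.o.p. ∎

## B Main tools

### B.1 Proof of Theorem 4.1

By the definition of $R_L$,
$$\mathbb E[g\,e^{\langle\theta,X\rangle}]=\sum_L\big\langle R_L,\ \mathbb E\,\nabla_X^Le^{\langle\theta,X\rangle}\big\rangle.$$
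Comparing coefficients of $\theta$ shows, first for monomials and then by linearity, that
$$\mathbb E[g\,f(X)]=\sum_{L\le D}\langle R_L,\mathbb E\nabla^Lf(X)\rangle.$$
This is the classical cumulant expansion; see, for example, Barbour (1986). Applying (1) to the successive partial derivatives of $f$ gives $\mathbb E\|\nabla^Lf\|_F^2\le M^{2L}\mathbb Ef^2$. Cauchy–Schwarz completes the proof. ∎

### B.2 A polynomial inequality for truncated features

**Lemma B.1.** Let $\mu$ be a regular law conditioned on a half-line with endpoint $T$. Every univariate polynomial $P$ of degree at most $D$, where $D\ge1$, satisfies
$$\|P'\|_{L^2(\mu)}\le CD^2(D+|T|)^2\,\|P\|_{L^2(\mu)}.$$
The same holds for an unconditioned regular law, with $T=0$.

*Proof.* The last claim follows by splitting the line at $0$. Let $I$ be the half-line, and let $I_0\subset I$ be the unit interval at its endpoint. Expanding $P'$ in the Legendre polynomials of $I_0$ gives
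$$P'(x)^2\le\big(C(1+|x-T|)\big)^{2D}\int_{I_0}P'^2.$$
Take $R=C'(D+|T|)^2$ with $C'$ large. By (2) and (R1),
$$\int_{|x|>R}P'^2\varrho\le e^{C(1+|T|)^2}\int_{|x|>R}(C|x|)^{2D}e^{-|x|/K}dx\cdot\int_{I_0}P'^2\varrho\le\int_{I_0}P'^2\varrho.$$
It therefore suffices to bound the integral over $I\cap[-R,R]$.

Divide this set into intervals $J$ of length between $\frac1{2(1+R)}$ and $\frac1{1+R}$. By (R2), $\varrho$ varies by a factor at most $K$ on each. The $L^2$ Markov inequality (Hille et al., 1937) states that $\int_JP'^2\le CD^4|J|^{-2}\int_JP^2$. Sum over $J$. ∎

**Corollary B.2.** Suppose that, conditionally on some random variable, $X$ has independent coordinates in some orthonormal basis. If each coordinate has a law as in Lemma B.1 with $|T|\le\log^2n$, then (1) holds with $M=(D\log n)^C$.

*Proof.* Condition, and work in that basis. Let $\mathrm{Var}_i$ denote variance over coordinate $i$ alone. Applying Lemma B.1 to $f$ minus its mean over that coordinate gives
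$$\mathbb E(\partial_if)^2\le(D\log n)^C\,\mathbb E\,\mathrm{Var}_if.$$
Each monomial of $f$ involves at most $D$ coordinates, so each term of its orthogonal Efron–Stein decomposition does too. Thus $\sum_i\mathbb E\,\mathrm{Var}_if\le D\,\mathbb Ef^2$. Sum over $i$ and average over the conditioning. ∎

### B.3 Cumulants on the sphere

Let $w$ be uniform on the unit sphere of $\mathbb R^S$. Let $l_0,\dots,l_J\ge1$ have sum $L$, and consider the joint cumulant tensor
$$\mathcal K=\kappa(w^{\otimes l_0},\dots,w^{\otimes l_J}).$$
By symmetry, it vanishes when $L$ is odd.

For even $L$, a pairing $\pi$ of the $L$ tensor positions defines a multigraph on $\{0,\dots,J\}$ with degrees $l_0,\dots,l_J$. Let $b(\pi)$ be its number of components. Let $\delta_\pi$ be the tensor that is $1$ when all paired indices agree and $0$ otherwise. Then $\|\delta_\pi\|_F^2=S^{L/2}$.

**Lemma B.3.** If $L^2\le S$, then $\mathcal K=\sum_\pi\omega_\pi\delta_\pi$, where
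$$|\omega_\pi|\le L^{2L}S^{-L/2-(b(\pi)-1)}.$$

*Proof.* Put $\beta_x(E)=\prod_{i=0}^{E-1}(1+2ix)^{-1}$. The moments of $w$ are
$$\mathbb Ew^{\otimes2E}=S^{-E}\beta_{1/S}(E)\sum_\pi\delta_\pi.$$
Substitute these into the moment-cumulant formula. A pairing $\pi$ occurs in the term for a partition of the vertices exactly when each block is a union of components of $\pi$. If its components have $E_1,\dots,E_b$ edges, it follows that $\omega_\pi=S^{-L/2}F(1/S)$, where
$$F(x)=\sum_{\sigma\text{ partition of }[b]}(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{B\in\sigma}\beta_x\Big(\sum_{i\in B}E_i\Big).$$

We claim that $F$ vanishes to order at least $b-1$ at $0$. We use a connected-graph expansion of the kind in Féray (2018).

The coefficient of $x^N$ in $\log\beta_x(E)$ is a polynomial in $E$ of degree $N+1$ with no constant term. Substitute $E=\sum_{i\in B}E_i$, and group the monomials by the set $A$ of variables $E_i$ that they contain. This gives formal power series $v_A(x)$, independent of $B$ and divisible by $x^{|A|-1}$, such that
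$$\beta_x\Big(\sum_{i\in B}E_i\Big)=\prod_{\emptyset\ne A\subseteq B}e^{v_A}=\sum_{H}\prod_{A\in H}(e^{v_A}-1).$$
Here $H$ runs over all hypergraphs on $B$. By Möbius inversion, $F$ is the same sum over connected hypergraphs on $[b]$. Each of these has $\sum_{A\in H}(|A|-1)\ge b-1$, which proves the claim.

On the complex disk $|x|\le L^{-2}$, each product of $\beta_x$'s in $F$ has modulus at most $(1-1/L)^{-L/2}\le2$. Also $\sum_\sigma(|\sigma|-1)!\le b^b$. The Schwarz lemma gives $|F(1/S)|\le2b^b(L^2/S)^{b-1}$. Since $b\le L/2$, the bound follows. ∎

## C The low-degree lower bound

We prove Theorem 3.2(b). By symmetry, take $j=1$. Let $f$ have degree at most $D$. Throughout, $\Gamma$ denotes a quantity $(D\log n)^C$, where $C$ may increase between lines. Put
$$S=s-k+1,\qquad\alpha=n/S,\qquad\varepsilon=\alpha^{(m-1)/(m-2)}/k=\Theta(n^{t_m-t}).$$
We may assume $D^2\le S$.

### C.1 Reducing to one hidden direction

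Let $\mathcal I=\{1,k+1,\dots,s\}$. Let $\mathcal H$ consist of:

- the columns of $U$ outside $\mathcal I$;
- the coordinates of $z_0,\dots,z_n$ outside $\mathcal I$;
- the training labels.

Condition on $\mathcal H$. It determines the span of the remaining $S$ columns of $U$. Fix an orthonormal basis of this span. In that basis, let $w$ be the first column of $U$, and let $\xi_i\in\mathbb R^S$ be the projection of $x_i/\sqrt{\lambda_F}$.

Then $f$ is a polynomial of degree at most $D$ in $X=(\xi_0,\dots,\xi_n)$. The conditional law of $X$ is given by
$$\xi_i=z_i[1]\,w+(I-ww^\top)\zeta_i,\qquad z_i[1]\sim\nu_i,\quad\zeta_i\sim N(0,I_S),$$
where $w$ is uniform on the sphere and the variables $w,z_i[1],\zeta_i$ are independent. Here $\nu_0=\nu$. For $i\ge1$, put $T_i=\max_{2\le j\le k}z_i[j]$. Then $\nu_i$ is $\nu$ conditioned on $(T_i,\infty)$ if $\ell_i=1$, and on $(-\infty,T_i]$ otherwise.

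Call $\mathcal H$ *typical* if at most $2n/k$ training labels equal $1$ and, for every $i\ge1$,
$$|T_i|\le\log^2n,\qquad\nu(T_i,\infty)\le(\log^2n)/k.$$
This holds w.o.p., since $\nu(T_i,\infty)$ is the minimum of $k-1$ uniform variables. Fix a typical $\mathcal H$. Corollary B.2, applied conditionally on $w$, gives (1) with $M=\Gamma$.

### C.2 Cumulants of individual points

Write
$$\log\mathbb E_{\nu_i}e^{xz}=\frac{x^2}2+\sum_{l\ge1}c_{i,l}x^l.$$
We claim that, for $l\le D$,
$$\sum_{i=0}^nc_{i,l}^2\le\begin{cases}\Gamma^l\,n/k,&l<m,\\ \Gamma^l\,n,&l\ge m.\end{cases}\tag{4}$$

By (2) and (R1), $\nu_i(|z|>x)\le\exp(C\log^4n-x/K)$. Hence $\mathbb E_{\nu_i}|z|^l\le(Cl\log^4n)^l$. The moment-cumulant formula bounds the $l$th cumulant by $l^l\,\mathbb E_{\nu_i}|z|^l$. Thus $|c_{i,l}|\le\Gamma^l$. This proves the second case, and it handles the points labeled $1$ in the first case.

For any other training point, the conditioning removes mass $\tilde O(1/k)$. By (R1), it changes each of the first $m-1$ moments by $\tilde O(1/k)$. Those moments of $\nu$ are Gaussian, so $c_{i,l}=\tilde O(1/k)$ for $l<m$. Finally, $c_{0,l}=0$ for $l<m$. This proves (4).

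Let $g$ be any function of $z_0[1]$ with mean $0$ and variance $1$. Define
$$\Psi(x)=\frac{\mathbb E_\nu[g(z)e^{xz}]}{\mathbb E_\nu e^{xz}}=\sum_{l\ge1}\psi_lx^l.$$
The number $l!\,\psi_l$ is the joint cumulant of $g$ and $l$ copies of $z$. The moment-cumulant formula and Cauchy–Schwarz give $|\psi_l|\le\Gamma^l$ for $l\le D$.

### C.3 Summing over graphs

For $\theta=(\theta_0,\dots,\theta_n)$, put $V=\sum_{i,l}c_{i,l}\langle\theta_i,w\rangle^l$. Then $\mathbb E[e^{\langle\theta,X\rangle}\mid w]=e^{\|\theta\|^2/2+V}$. The ratio in Theorem 4.1 is therefore
$$\frac{\mathbb E_w[\Psi(\langle\theta_0,w\rangle)e^V]}{\mathbb E_we^V}=\sum_{J\ge0}\frac1{J!}\,\kappa\big(\Psi(\langle\theta_0,w\rangle),\underbrace{V,\dots,V}_{J}\big).$$

Expand by multilinearity and apply Lemma B.3. We get $R_0=0$. For $1\le L\le D$, we may take $R_L$ to be a sum of at most $2^LL^L$ tensors, one for each choice of $(l_0,\dots,l_J)$ with sum $L$ and each pairing $\pi$. Each tensor represents the polynomial
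$$\frac{\psi_{l_0}\omega_\pi}{J!}\sum_{i_1,\dots,i_J}\ \prod_{v=1}^Jc_{i_v,l_v}\ \big\langle\delta_\pi,\ \theta_0^{\otimes l_0}\otimes\theta_{i_1}^{\otimes l_1}\otimes\dots\otimes\theta_{i_J}^{\otimes l_J}\big\rangle.$$
We do not symmetrize it. Distinct tuples $(i_1,\dots,i_J)$ then occupy disjoint entries, so their squared Frobenius norms add.

Among the vertices $1,\dots,J$, let $J_1$ have degree below $m$, and let $J_2=J-J_1$. Write $b=b(\pi)$. By (4) and Lemma B.3, the squared norm of the tensor is at most
$$\Gamma^L\,n^Jk^{-J_1}S^{-L/2-2(b-1)}=\Gamma^L\,\alpha^{J_1+J_2}k^{-J_1}S^{-h},\qquad h=\frac L2+2(b-1)-J.$$

A graph with $J+1$ vertices and $b$ components has at least $J+1-b$ edges, so $h\ge0$. Counting degrees gives
$$J_1+mJ_2\le L\le2(J_1+J_2+h),\qquad\text{hence}\qquad(m-2)J_2\le J_1+2h.\tag{5}$$
Since $\alpha\ge1$, $m\ge3$ and $S\ge k$,
$$\alpha^{J_1+J_2}k^{-J_1}S^{-h}\le\Big(\frac{\alpha^{(m-1)/(m-2)}}k\Big)^{J_1}\Big(\frac{\alpha^{2/(m-2)}}S\Big)^h\le\varepsilon^{J_1+h}.$$
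Also, (5) gives $L\le6(J_1+h)$. Consequently
$$\|R_L\|_F\le(\Gamma\varepsilon^{1/12})^L.$$

If $D$ is at most a sufficiently small power of $n$, the geometric sum in Theorem 4.1 is polynomially small. Thus, for typical $\mathcal H$,
$$|\mathbb E[gf\mid\mathcal H]|\le n^{-c}\,\mathbb E[f^2\mid\mathcal H]^{1/2}.\tag{6}$$

### C.4 Removing the conditioning

Atypicality has probability $n^{-\omega(1)}$ and is independent of $z_0$. By Cauchy–Schwarz, it contributes at most $n^{-\omega(1)}\|f\|_{L^2}$ to either expectation in the theorem. Averaging (6) with $g=z_0[1]$ gives the first inequality.

For the second, let $T_0=\max_{2\le j\le k}z_0[j]$ and write
$$\mathbf 1\{\ell_0=1\}=g_0+\nu(T_0,\infty).$$
Given $\mathcal H$, the variable $g_0$ is a centered function of $z_0[1]$, and $\mathbb Eg_0^2\le1/k$. Rescaling (6) and applying Cauchy–Schwarz gives $|\mathbb E[g_0f]|\le2n^{-c}k^{-1/2}\|f\|_{L^2}$.

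The other term has $\mathbb E\,\nu(T_0,\infty)^2=\frac2{k(k+1)}$, so it contributes at most $\sqrt2\,k^{-1}\|f\|_{L^2}$. Decreasing $c$ completes the proof. ∎

## D The learners

Split the training set into a constant number of blocks of size $N=\Theta(n)$. Each step uses a fresh block, and we condition on all earlier blocks.

### D.1 Removing the unfavored contamination

Let $\mathbf X$ have the points of the first block as its rows. Let $P\in\mathbb R^{N\times s}$ contain the top $s$ orthonormal eigenvectors of $\mathbf X\mathbf X^\top$. Replace every later point $x$ by
$$y=\frac{P^\top\mathbf Xx}{\lambda_F\sqrt N}=Bz,\qquad B=[B_F,B_U]=\Big[\frac{P^\top Z_F}{\sqrt N},\ \frac{\lambda_UP^\top Z_U}{\lambda_F\sqrt N}\Big].$$
Let $\Pi$ project onto the first $s$ coordinates, and put $\eta=n^{-\min\{\tau,1-r\}/3}$.

**Lemma D.1.** If $\tau>0$, then w.o.p.
$$\|B_U\|=O(n^{-\tau/2}),\qquad\|B^\top B-\Pi\|\le\eta,\qquad\|BB^\top-I\|\le\eta.$$

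*Proof.* The bound on $B_U$ follows from (3). Also by (3),
$$\frac{\mathbf X\mathbf X^\top-\lambda_U(d-s)I}{\lambda_FN}=\frac{Z_FZ_F^\top}N+O(n^{-\tau/2})$$
in spectral norm. By Weyl's inequality, the top $s$ eigenvalues of the left side are $1+o(\eta)$. Multiplying by $P^\top$ and $P$ gives $B_FB_F^\top=I+o(\eta)$. Since $B_F$ is square, $B_F^\top B_F=I+o(\eta)$ as well. ∎

A vector $u\in\mathbb R^s$ defines the linear score $\langle u,y\rangle=\langle a,z\rangle$, where $a=B^\top u$. We write $\hat a=a/\|a\|$.

Let $\mathrm{He}_l$ be the monic Hermite polynomials, with generating function $e^{\theta x-\theta^2/2}$. Put $W(\theta)=\log\mathbb E_\nu e^{\theta z}-\theta^2/2=\kappa_m\theta^m/m!+O(\theta^{m+1})$. For a unit vector $a$,
$$\mathbb E\,e^{\theta\langle a,z\rangle-\theta^2/2}=\exp\sum_{i\le k}W(\theta a[i]).$$
Inserting $z[i]$ in the expectation multiplies the right side by $\theta a[i]+\mathbf 1_{i\le k}W'(\theta a[i])$. Comparing coefficients gives
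$$\mathbb E\,\mathrm{He}_m(\langle a,z\rangle)=\kappa_m\sum_{i\le k}a[i]^m,\qquad\mathbb E[z\,\mathrm{He}_{m-1}(\langle a,z\rangle)]=\kappa_m\sum_{i\le k}a[i]^{m-1}e_i.\tag{7}$$

### D.2 Proof of Theorem 3.2(a)

For each class $j$, run the following procedure. All classes can share the same blocks.

1. Start from the class average $u=\bar y_j=\frac kN\sum_i\mathbf 1\{\ell_i=j\}\,y_i$.
2. Repeat a constant number of times. Rescale $u$ so that $\frac1N\sum_i\langle u,y_i\rangle^2=1$ on a fresh block. Then, on another fresh block, set
$$u\leftarrow\frac1{\kappa_mN}\sum_iy_i\,\mathrm{He}_{m-1}(\langle u,y_i\rangle).$$
3. Use $\langle u/\|u\|,y\rangle$ as the score for class $j$.

**Two consequences of $t<t_m$.** In this proof, put $\alpha=n/s$, $\rho_0=\min\{1,\sqrt{\alpha/k}\}$ and $\beta=2(m-1)$. There is a fixed $\delta>0$ such that
$$\rho_0^{m-2}\sqrt\alpha\ge n^\delta,\qquad\frac{k^{1/\beta}}{\rho_0\sqrt s}=\max\Big\{\frac{k^{1/\beta}}{\sqrt s},\ k^{1/\beta}\sqrt{\frac kn}\Big\}\le n^{-\delta}.\tag{8}$$
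The first inequality restates $t<t_m$. In the second, the first term is small because $k<s$ and $\beta\ge4$. The other term requires $t<\frac{m-1}m$. This holds because $\frac{m-2}{m-1}t<1-r<1-t$ gives $t<\frac{m-1}{2m-3}\le\frac{m-1}m$.

Define $\mathrm{off}(a)=\big(\sum_{i\le k,\,i\ne j}|a[i]|^\beta\big)^{1/\beta}$. We maintain, w.o.p.,
$$\hat a[j]=\tilde\Omega(\rho_0),\qquad\mathrm{off}(a)\le n^{-c}a[j].\tag{9}$$
The constant $c$ may decrease in each round. The number of rounds depends only on $\delta$.

**Initialization.** Let $\mu_k=\mathbb E\max_{i\le k}z[i]$, so that $c\le\mu_k\le C\log k$. By symmetry,
$$\mu=\mathbb E[z\mid\ell=j]=\mu_k\Big(e_j-\frac1{k-1}\sum_{i\le k,\,i\ne j}e_i\Big).$$
For each fixed $v$ of norm $O(1)$, Bernstein's inequality gives, w.o.p.,
$$|\langle v,\bar y_j-B\mu\rangle|=\tilde O(\sqrt{k/n}).\tag{10}$$
Apply this to a basis of $\mathbb R^s$ and to the vectors $Be_i$. We obtain $a=B^\top B\mu+\Delta$, where $\|\Delta\|=\tilde O(\sqrt{k/\alpha})$ and $|\Delta[i]|=\tilde O(\sqrt{k/n})$. Hence
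$$a[j]=(1+o(1))\mu_k,\qquad\|a\|=\tilde O(1/\rho_0),\qquad\mathrm{off}(a)=\tilde O\big(\eta+k^{-1/2}+k^{1/\beta}\sqrt{k/n}\big).$$
Together with (8), this proves (9).

If $t<1-r$, the bound on $\|\Delta\|$ already gives $\|\hat a-e_j\|\le n^{-c}$. In that case step 2 can be omitted, and only regularity of $\nu$ is used.

**One round.** Assume (9), and put $\rho=\hat a[j]$ and $v_*=\sum_{i\le k}\hat a[i]^{m-1}e_i$. Then
$$\|v_*-\rho^{m-1}e_j\|=\mathrm{off}(\hat a)^{m-1}\le n^{-c}\rho^{m-1}.$$

After rescaling, $\|a\|=1+\tilde O(n^{-1/2})$ w.o.p. Replacing $a$ by $\hat a$ thus changes $\mathrm{He}_{m-1}(\langle a,z\rangle)$ by $\tilde O(n^{-1/2})$ in $L^2$. By Bessel's inequality, it changes the vector $\mathbb E[z\,\mathrm{He}_{m-1}(\langle a,z\rangle)]$ by at most the same amount.

By (7) and Bernstein's inequality, the updated vector is therefore
$$a^+=B^\top Bv_*+\Delta,\qquad\|\Delta\|=\tilde O(\alpha^{-1/2}),\qquad|\Delta[i]|=\tilde O(n^{-1/2}).$$
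Consequently
$$a^+/\rho^{m-1}=e_j+\Delta/\rho^{m-1}+O(n^{-c}),\tag{11}$$
with the last error measured in Euclidean norm.

By (8) and (9), $\rho^{m-1}=\tilde\Omega(\rho_0\alpha^{-1/2})$. The first $k$ coordinates of $\Delta/\rho^{m-1}$ thus have $\ell_\beta$ norm $\tilde O(k^{1/\beta}/(\rho_0\sqrt s))=\tilde O(n^{-\delta})$. This preserves the second part of (9).

The same two displays give $\|\Delta\|/\rho^{m-1}\le n^{-\delta/2}/\rho$. It follows that
$$\hat a^+[j]\ge\tfrac13\min\{1,\,n^{\delta/2}\rho\}.$$
Since $\rho_0\ge n^{-1/2}$, after $\lceil2/\delta\rceil$ rounds we have $\rho\ge1/3$. One more round gives $\|\hat a-e_j\|\le n^{-c}$, by (11).

Finally, $\|B^\top u\|=(1+O(\eta))\|u\|$. A union bound over $j$ and Lemma A.1 complete the proof. ∎

### D.3 Proof of Theorem 3.2(c)

Call a finite set of vectors $u\in\mathbb R^s$ a *good list* if each $B^\top u$ is within $n^{-c}$ of one of $\pm e_1,\dots,\pm e_k$, and all $2k$ of these vectors are represented.

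A good list suffices for learning. A maximal $\frac12$-separated subset contains exactly one representative of each $\pm e_i$. On a fresh block, assign to class $j$ the representative maximizing $\langle u,\bar y_j\rangle$. By (10), this quantity is $(1+o(1))\mu_k$ for the representative of $e_j$, and at most $o(1)$ for the others. Lemma A.1 then applies.

To find a good list, take a $1/n$-net of the unit sphere of $\mathbb R^s$, of size $e^{O(s\log n)}$. For each net point $u$, average $\kappa_m^{-1}\mathrm{He}_m(\langle u,y_i\rangle)$ over a block, clipping the argument to $[-\log^2n,\log^2n]$.

By Hoeffding's inequality and a union bound, w.o.p. all these averages are within $\tilde O(\sqrt{s/n})$ of their means. By (7) and Lemma D.1, they equal $\sum_{i\le k}\hat a[i]^m+O(\eta)$.

Keep the points whose average has absolute value at least $1-\sqrt\eta$. Since $|\sum_{i\le k}\hat a[i]^m|\le\max_{i\le k}|\hat a[i]|$, every retained point has $B^\top u$ within $O(\eta^{1/4})$ of some $\pm e_i$. Conversely, the net point nearest to $\pm Be_i/\|Be_i\|$ has $B^\top u=\pm e_i+O(\eta)$, so it is retained. ∎

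## E An example that is hard for all efficient learners

We prove Theorem 3.4. Put $S=s-k+1$ and $\gamma=\sqrt S\log n$. With $\phi$ the standard Gaussian density, consider the density
$$\phi(x)\big(1+\tfrac12\sin(2\pi\gamma x)\big).\tag{12}$$
Its second moment is $1$, and its mean is $\pi\gamma e^{-2\pi^2\gamma^2}$.

Let $\nu_n$ be its standardization. Since (12) lies between $\phi/2$ and $3\phi/2$, the law $\nu_n$ is regular and subgaussian with absolute constants. It is within total variation $n^{-\omega(1)}$ of (12), so we may use (12) in all calculations.

Part (a) follows from the initialization in Appendix D.2.

### E.1 Proof of part (b)

Randomly permute the class names before running the learner, and undo the permutation afterwards. Since $U$ is Haar, this preserves its accuracy. Its output $\hat\ell$ now satisfies $\Pr[\hat\ell=1]=1/k$, and its accuracy is $k\Pr[\hat\ell=\ell_0=1]$.

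Choose $T$ with Gaussian upper tail $(\log^2n)/k$. W.o.p. the winning test coordinate exceeds $T$. Let $\Pr_0$ denote the experiment in which $z_0[1]$ is replaced by a standard Gaussian. By (12),
$$\Pr[\hat\ell=\ell_0=1]\le\tfrac32\Pr\nolimits_0[\hat\ell=1,\ z_0[1]>T]+n^{-\omega(1)},\qquad\Pr\nolimits_0[\hat\ell=1]\le2/k.\tag{13}$$
We pass through three further experiments.

**Experiment 1: an efficient simulation.** Draw $v$ uniformly from $\{\pm1\}^S$, and put $w=v/\sqrt S$ and $\sigma=\log n$. Draw $6n$ independent uniform points $a\in[0,1)^S$.

For each $a$, sample $\xi$ from the law of a standard Gaussian vector conditioned on $\sigma\xi\equiv a\pmod1$. This requires only one-dimensional discrete Gaussian sampling. By Poisson summation, $N(0,\sigma^2)\bmod1$ has density $1+O(e^{-2\pi^2\sigma^2})$. Thus $\xi$ is standard Gaussian up to total variation $n^{-\omega(1)}$.

Accept $\xi$ with probability
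$$\tfrac23\big(1+\tfrac12\sin(2\pi\langle v,a\rangle)\big).\tag{14}$$
W.o.p. at least $n$ vectors are accepted. Call the first $n$ of them $\xi_1,\dots,\xi_n$, padding with zeros if necessary. Since $\langle v,a\rangle\equiv\gamma\langle w,\xi\rangle\pmod1$, they have law (12) along $w$ and are Gaussian on $w^\perp$, up to negligible error. Draw $\xi_0\sim N(0,I_S)$ independently.

Place $\xi_i$ in the coordinates $\{1,k+1,\dots,s\}$ of a latent vector, and draw its other coordinates as in Assumption 1. Compute the label using $\langle w,\xi_i\rangle$ as the coordinate of class $1$. Then multiply by $\Lambda^{1/2}$ and by a common Haar matrix.

The matrix $\Lambda$ is scalar on these $S$ coordinates, so a rotation taking $e_1$ to $w$ can be absorbed into the Haar matrix. The simulation therefore reproduces $\Pr_0$ up to total variation $n^{-\omega(1)}$, with $z_0[1]=\langle w,\xi_0\rangle$.

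**Experiment 2: using LWE.** Put $d_0=\lfloor\sqrt s\rfloor$, and choose $A$ in Assumption 2 so that $Q\ge n^{10}$. Generate each $a$ as $\mathbf C^\top b/Q+e\bmod1$, using one matrix $\mathbf C$ and fresh $b,e$.

Assumption 2 and a hybrid argument over the $6n$ vectors show that each efficiently decidable event changes in probability by $n^{-\omega(1)}$. This includes events involving $v$, because the distinguisher chooses $v$ itself.

**Experiment 3: discarding the noise.** In (14), replace $\langle v,a\rangle$ by $\langle\mathbf Cv,b\rangle/Q$. Modulo $1$ these differ by $\langle v,e\rangle$, whose mean absolute value is at most $\sqrt S\,d_0/Q\le n^{-9}$. The total variation change is $O(n^{-8})$.

In this last experiment, we therefore have $\Pr_3[\hat\ell=1]\le3/k$ and $\Pr_3[\ell_i=1]\le2/k$ for each $i\ge1$.

**Counting information.** Let $\mathcal V$ consist of:

- all independent random inputs other than $v$ and $\xi_0$, including the learner's coins;
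- the vector $\mathbf Cv\bmod Q$;
- the $n$ bits $\mathbf 1\{\ell_i=1\}$.

In Experiment 3, $\mathcal V$ determines the training set. So $\hat\ell$ is a function of $(\mathcal V,\xi_0)$. Also, $\xi_0$ is independent of $(v,\mathcal V)$.

The first item of $\mathcal V$ is independent of $v$. Bounding the entropy of the other two items, and using $t>1-r$, gives
$$I(v;\mathcal V)\le d_0\log Q+O\Big(\frac nk\log k\Big)\le Sn^{-c}.$$

Let $w'$ be a conditionally independent copy of $w$ given $\mathcal V$. If $w$ and $w'$ were independent, the event $\langle w,w'\rangle>1/2$ would have probability at most $e^{-S/8}$. Data processing for relative entropy therefore gives
$$\Pr\nolimits_3[\langle w,w'\rangle>\tfrac12]\le\frac{I(w;w')+\log2}{S/8}\le\frac{I(v;\mathcal V)+\log2}{S/8}\le n^{-c}.$$

Let $\chi=\Pr_3[\langle w,\xi_0\rangle>T\mid\mathcal V,\xi_0]$. Then $\mathbb E\chi^2$ is the probability that both $\langle w,\xi_0\rangle$ and $\langle w',\xi_0\rangle$ exceed $T$. When $\langle w,w'\rangle\le1/2$, their sum has variance at most $3$. Since $T^2=(2+o(1))\log k$,
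$$\mathbb E\chi^2\le n^{-c}\,\frac{\log^2n}k+e^{-2T^2/3}\le\frac{n^{-c'}}k.$$
By Cauchy–Schwarz,
$$\Pr\nolimits_3[\hat\ell=1,\ \langle w,\xi_0\rangle>T]=\mathbb E[\mathbf 1\{\hat\ell=1\}\chi]\le\frac{\sqrt3\,n^{-c'/2}}k.$$
This event is efficiently decidable, so the bound transfers to $\Pr_0$ with error $O(n^{-8})$. By (13), the accuracy is $n^{-\Omega(1)}$. ∎

### E.2 Proof of part (c)

We construct a good list, as defined in Appendix D.3. Put $G(x)=e^{-2\pi^2x^2}$. Under (12),
$$\mathbb Ee^{2\pi\mathrm ixz}=G(x)+\frac{G(x+\gamma)-G(x-\gamma)}{4\mathrm i}.$$
For $a=B^\top u$, let $a^*$ be a nearest point of $\{0,\pm1\}^k\times\{0\}^{d-k}$. Independence of the coordinates gives
$$\big|\mathbb Ee^{2\pi\mathrm i\gamma\langle u,y\rangle}\big|=4^{-\|a^*\|_0}\,e^{-2\pi^2\gamma^2\|a-a^*\|^2}+n^{-\omega(1)}.\tag{15}$$

Take a $1/n$-net of $\{\frac12\le\|u\|\le2\}$. By Hoeffding's inequality, one block estimates (15) to within $o(1)$ at all net points, w.o.p. Keep the points whose estimate is at least $3/16$.

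For a retained point, (15) forces $\|a^*\|_0\le1$ and $\|a-a^*\|\le1/\gamma$. Since $\|a\|\ge1/4$, we have $a^*=\pm e_i$ for some $i\le k$.

Conversely, by Lemma D.1, the vector $u=\pm(B_F^\top)^{-1}e_i$ has norm $1+o(1)$ and satisfies $B^\top u=\pm e_i+O(n^{-\tau/2})$. Since $\tau>r$, we have $\gamma(n^{-\tau/2}+1/n)\to0$. At the nearest net point, (15) thus equals $1/4-o(1)$, and that point is retained. ∎

## F Comparison to interpolation and averaging

We prove Proposition 3.3. Let $Y\in\mathbb R^{n\times k}$ be the one-hot label matrix. Centering its columns adds the same function to every MNI score, so we may use $Y$ itself. W.o.p. all its singular values are $\Theta(\sqrt{n/k})$.

The vector of MNI scores is $W^\top z_0$, where $W=\Lambda Z^\top(Z\Lambda Z^\top)^{-1}Y$. Put
$$A_U=\lambda_UZ_UZ_U^\top,\qquad H=\lambda_FZ_F^\top A_U^{-1}Z_F,\qquad Y'=dA_U^{-1}Y.$$
As in Wu and Sahai (2023), the Woodbury identity shows that the first $s$ rows of $W$ are proportional to $(I+H)^{-1}Z_F^\top Y'$.

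By (3), $(I+H)^{-1}$ is a scalar multiple of $I+O(n^{-c})$, and all singular values of $Y'$ are $\Theta(\sqrt{n/k})$. Class averaging uses $W=\Lambda Z^\top Y$, so the same description holds for it with $H=0$ and $Y'=Y$.

Split $Z_F=[Z_L,Z_G]$ into its $k$ label-defining columns and its $s-k$ Gaussian columns. Since $Z_G$ is independent of $Y'$ and $k=o(s)$, w.o.p. all singular values of $Z_G^\top Y'$ are $\Theta(\sqrt{sn/k})$.

For the other block, write $Y'=YM+Y^\perp$, where $Y^\top Y^\perp=0$ and $\|M\|=O(1)$. The matrix $Z_L^\top Y$ is a sum of $n$ independent rank-one matrices. Its mean has norm $\tilde O(n/k)$, its matrix variance is $\tilde O(n)$, and its truncated summands have norm $\tilde O(\sqrt k)$. Matrix Bernstein gives $\|Z_L^\top Y\|=\tilde O(n/k+\sqrt n)$.

By the orthogonal invariance of $A_U$, given $Z_L$ the columns of $Y^\perp$ lie in a uniformly random $k$-dimensional subspace of $\mathrm{span}(Y)^\perp$. Hence, w.o.p.,
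$$\|Z_L^\top Y^\perp\|=O(\sqrt{k/n})\,\|Z_L\|\,\|Y^\perp\|=O(\sqrt n).$$
Since $1-r<t<r$, the norm of $Z_L^\top Y'$ is polynomially smaller than $\sqrt{sn/k}$. The corresponding row blocks of $W$ therefore satisfy $\|W_L\|\le n^{-c}\sigma_{\min}(W_G)$.

Condition on such a training set. The test scores are $W_L^\top z_0[1{:}k]$ plus independent Gaussian noise with covariance at least $n^{2c}W_L^\top W_L$. They can thus be simulated from $z_0[1{:}k]+n^c\zeta$, where $\zeta\sim N(0,I_k)$.

Changing $z_0[j]$ between two values in $[-\log^2n,\log^2n]$ changes the law of this observation by a likelihood ratio with second moment $1+o(1)$. Apply Cauchy–Schwarz, and average over one of the two values. For $|x|\le\log^2n$, this gives
$$\Pr[\hat\ell=j\mid z_0[j]=x]^2\le3\Pr[\hat\ell=j].$$

Choose $T$ with $\nu(T,\infty)=(\log^2n)/k$. The winning test coordinate lies in $(T,\log^2n]$ w.o.p. The accuracy is therefore at most
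$$\frac{\log^2n}k\sum_{j\le k}\sqrt{3\Pr[\hat\ell=j]}+n^{-\omega(1)}=\tilde O(k^{-1/2}).\qquad∎$$
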